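# POINTWISE DIVERGENCE AND VARIATION OF VISCOSITY APPROXIMATIONS FOR INFINITELY MANY NONEXPANSIVE MAPPINGS IN $L_p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viscosity algorithm for infinitely many nonexpansive mappings typically uses only the first $n$ of them at step $n$. We show that in $L_p[0,1]$, $1<p<2$, every such method that converges in norm to the viscosity solution can be made to diverge almost everywhere and to have infinite $r$-variation for all $r<p/(p-1)$. This happens even when the contraction is constant. The obstruction lies in the exact solutions of the truncated problems. When the contraction coefficient is at most a constant $\kappa_p>0$, we prove matching bounds for these solutions. They have finite $p/(p-1)$-variation, and the maximal function of the first $n$ has norm $O(n^{2/p-1})$. In the same range we determine exactly which rates of norm convergence force them to converge almost everywhere. An example shows that the variation bound fails for coefficients near one.

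**Key Words and Phrases:** Viscosity method, nonexpansive mapping, sunny nonexpansive retraction, almost everywhere convergence, maximal inequality, variation.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 46E30.

## 1. Introduction and preliminaries

Throughout, $1<p<2$, $p'=p/(p-1)$, and $E=L_p(\mu)$ is a real space over a $\sigma$-finite measure. It is uniformly convex and $p$-uniformly smooth. Its generalized duality mapping into $E^*=L_{p'}(\mu)$ is
$$\mathfrak Jx=|x|^{p-1}\operatorname{sgn}x,$$
and we use the same symbol for real numbers. The letter $C$ denotes constants that depend only on $p$. The median of three numbers, or the pointwise median of three functions, is written $\operatorname{med}$. For $r\ge1$, a sequence $\{x_n\}$ in $E$ has *finite $r$-variation* if
$$\operatorname{Var}_r\{x_n\}=\sup_{k_0<\dots<k_L}\sum_{j=1}^L\|x_{k_j}-x_{k_{j-1}}\|^r<\infty .$$

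A mapping on $E$ is nonexpansive if it is $1$-Lipschitz. It is a contraction with coefficient $\kappa\in[0,1)$ if it is $\kappa$-Lipschitz. Given nonexpansive mappings $N_1,N_2,\dots$ and weights $0<\zeta_k\le\zeta<1$, Shimoji and Takahashi [18] define $W_n=V_{n,1}$ by
$$V_{n,n+1}=Id,\qquad V_{n,k}=(1-\zeta_k)Id+\zeta_kN_kV_{n,k+1}.$$

Let $P$ be $m$-accretive, with resolvent $Res^P_r=(Id+rP)^{-1}$. Let $Q:E\to E$ satisfy $\langle Qx-Qy,\mathfrak J(x-y)\rangle\ge\eta\|Qx-Qy\|^p$ for some $\eta>0$, and let $f$ be a contraction. Put
$$F_m=(P+Q)^{-1}(0)\cap\bigcap_{i=1}^m\operatorname{Fix}(N_i),\qquad F=\bigcap_{m=1}^\infty F_m .$$
We always assume $F\neq\emptyset$. By Lemmas 1.1 and 1.2 below, there is a unique $\bar x_m\in F_m$ with
$$\langle f(\bar x_m)-\bar x_m,\mathfrak J(\bar x_m-z)\rangle\ge0,\qquad\forall z\in F_m. \tag{1.1}$$
We call it the $m$th *truncated solution*. The same inequality on $F$ defines the *viscosity solution* $\bar x$.

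Latif, Al-Mazrooei and Qin [15] studied the scheme
$$\begin{cases}z_n=(1-\delta_n)W_nx_n+\delta_nx_n,\\ x_{n+1}=\alpha_nf(z_n)+\beta_nz_n+\gamma_nRes^P_{r_n}(x_n+y_n-r_nQx_n).\end{cases}\tag{1.2}$$
Their Theorem 2.1 gives conditions on the parameters for $\|x_n-\bar x\|\to0$, and their Remark 2.1 applies it to $L_p$. The condition $\limsup\delta_n<1$ is implicit in their proof; for $\delta_n\equiv1$ the scheme ignores the $N_i$. None of our proofs uses that theorem.

In $L_p$ one may ask for more than norm convergence, namely convergence almost everywhere or a bound on the oscillations. Since $W_n$ involves only $N_1,\dots,N_n$, both questions lead to the sequence $\{\bar x_m\}$.

Norm convergence of sequences of sunny nonexpansive retractions was studied in [13]. For quantitative results on these retractions and on $W$-mappings, see [14, 19]. If $f$ is constant and the $F_m$ are the $L_p$ spaces of decreasing $\sigma$-algebras on a probability space, then $\{\bar x_m\}$ is a reversed martingale. It converges almost everywhere, its maximal function lies in $L_p$ [7], and it has finite $2$-variation. This is the model for linear mappings [1], and martingale convergence extends to $\sigma$-lattices [5]. For nested Galerkin problems, relaxed quasi-orthogonality bounds sums of increments with constants that may grow with the number of steps [9, 10, 11]. We know of no earlier sharp variation or maximal estimate for general nonexpansive families in $L_p$, $1<p<2$.

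In this paper, we show that all three martingale properties fail for nonlinear families, even with $f\equiv0$ (Theorem 2.1). We then find their sharp replacements for contractions with a small coefficient (Theorem 2.2), and show that a restriction on the coefficient is needed (Theorem 2.3). The lower bounds pass to (1.2) for every choice of parameters that guarantees norm convergence to $\bar x$ (Corollary 2.2).

We need seven lemmas. The first two are known.

**Lemma 1.1.** [4, 16] *For small $r>0$, the mapping $Res^P_r(Id-rQ)$ is nonexpansive and has fixed point set $(P+Q)^{-1}(0)$. If countably many nonexpansive mappings on $E$ have a common fixed point, then any convex combination of them with positive weights has exactly their common fixed points as its fixed points.*

Thus $F$ and each $F_m$ is the fixed point set of one nonexpansive mapping. In particular, these sets are closed and convex.

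**Lemma 1.2.** [20] *Let $M$ be a nonexpansive mapping on $E$ with a fixed point, and let $f$ be a contraction. There is exactly one $x\in\operatorname{Fix}(M)$ with $\langle f(x)-x,\mathfrak J(x-z)\rangle\ge0$ for all $z\in\operatorname{Fix}(M)$. It is the image of $f(x)$ under the sunny nonexpansive retraction onto $\operatorname{Fix}(M)$.*

The next lemma belongs to the theory of optimal and contractive sets of Beauzamy and Maurey [3], Davis and Enflo [6], and Enflo [8]. We claim no novelty for it, but prove the form we need.

**Lemma 1.3.** *If $M$ is nonexpansive on $E$ and $z_1,z_2,z_3\in\operatorname{Fix}(M)$, then $\operatorname{med}(z_1,z_2,z_3)\in\operatorname{Fix}(M)$.*

*Proof.* Let $\pi(a_1,a_2,a_3)$ be the real number $t$ that minimizes $\sum_i|t-a_i|^p$. The function $\pi$ is continuous and nondecreasing in each variable, and it commutes with affine maps of $\mathbb R$. Since $p<2$,
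$$\theta:=\pi(1,0,0)=\big(1+2^{1/(p-1)}\big)^{-1}<\tfrac13 .$$

We first show, by induction on $n$, that a closed convex set $D\subset\mathbb R^n$ that is stable under the coordinatewise action of $\pi$ is stable under $\operatorname{med}$. For $n\le2$, the median of three points lies in their convex hull.

Let $n\ge3$, and suppose that a median of three points of $D$ lies outside $D$. After intersecting with a cube and translating, we may assume that $D$ is compact and that this median is $0$. By induction, the image of $D$ under deletion of any one coordinate contains $0$. Hence $D$ meets every coordinate axis. Rescaling the coordinates, we may assume that $D$ contains the unit vectors $e_1,\dots,e_n$.

The set $U=(D\cap\mathbb R^n_+)+\mathbb R^n_+$ is closed, convex and $\pi$-stable. It has interior points and omits $0$. A closed convex set with interior points is the intersection of its tangent half-spaces [17, Theorem 18.8]. So at some point $a$ the set $U$ has a unique supporting half-space $\Sigma$, and $0\notin\Sigma$. Write $\Sigma=\{x:c\cdot x\ge1\}$, so that $c_j\ge1$ for all $j$. The half-space $\Sigma$ is the closure of the increasing union of the sets $a+t(U-a)$, $t>0$, and is therefore $\pi$-stable. But $e_j/c_j\in\Sigma$ for all $j$, while
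$$c\cdot\pi(e_1/c_1,e_2/c_2,e_3/c_3)=3\theta<1 .$$
This contradiction completes the induction.

Let $\mathcal M$ be the set of functions on $\mathbb R^3$ generated from the three coordinates by convex combinations and $\pi$. They vanish at $0$ and are $1$-Lipschitz for the maximum norm. Apply the preceding claim to the closure of their restrictions to a finite set. It shows that they approximate $\operatorname{med}$ on that set. Hence some sequence $g_j\in\mathcal M$ converges to $\operatorname{med}$ on a countable dense set, and so everywhere.

The function $y=\pi(z_1,z_2,z_3)$ is the unique minimizer of $\sum_i\|y-z_i\|^p$ in $E$. Since $\|My-z_i\|\le\|y-z_i\|$, we have $My=y$. Thus the closed convex set $\operatorname{Fix}(M)$ is $\pi$-stable and contains every $g_j(z_1,z_2,z_3)$. Dominated convergence finishes the proof. □

Call $\Psi:\mathbb R^k\to\mathbb R$ *admissible* if it is continuous, odd, nondecreasing in each variable, and positively homogeneous of degree $p-1$. The next proof adapts the majority interpolation argument of Baker and Pixley [2].

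**Lemma 1.4.** *Let $M$ be nonexpansive on $E$. Suppose that $x\in\operatorname{Fix}(M)$ and $u\in E$ satisfy $\langle u-x,\mathfrak J(x-z)\rangle\ge0$ for all $z\in\operatorname{Fix}(M)$. Then, for every admissible $\Psi$ and all $z_1,\dots,z_k\in\operatorname{Fix}(M)$,*
$$\langle u-x,\Psi(x-z_1,\dots,x-z_k)\rangle\ge0 .$$

*Proof.* Write $\Psi=\mathfrak J\circ\Phi$. Then $\Phi$ is continuous and nondecreasing, and $\Phi(\alpha a)=\alpha\Phi(a)$ for all real $\alpha$. Let $\mathcal L$ be the set of functions generated from the coordinates of $\mathbb R^k$ by nonnegative linear combinations and medians. We claim that $\mathcal L$ approximates $\Phi$ uniformly on the unit sphere $S$.

Let $a,b\in S$. If $\alpha a+\beta b\ge0$ coordinatewise, then $\alpha\Phi(a)+\beta\Phi(b)\ge0$. By Farkas' lemma, some linear function with nonnegative coefficients agrees with $\Phi$ at $a$ and $b$.

Fix $\varepsilon>0$. By compactness of $S\times S$, we can partition $S$ into finitely many pieces so that, on the union of any two pieces, some member of $\mathcal L$ is within $\varepsilon$ of $\Phi$. The same then holds for the union of any $l\ge3$ pieces, by induction on $l$. Indeed, omit three different pieces in turn and take the median of the three approximants. At each point at least two of them are within $\varepsilon$ of $\Phi$, and hence so is their median. This proves the claim.

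By Lemma 1.3, the increasing union $K=\bigcup_{t>0}t(x-\operatorname{Fix}(M))$ is a convex cone that is stable under medians. So it contains $g(x-z_1,\dots,x-z_k)$ for every $g\in\mathcal L$. By the claim and homogeneity, its closure contains $\Phi(x-z_1,\dots,x-z_k)$. The inequality $\langle u-x,\mathfrak Jv\rangle\ge0$ holds for $v\in K$ and extends to the closure. □

For the next two lemmas, fix
$$0=t_0\le t_1\le\dots\le t_{n-1}\le1,\qquad t_n=2. \tag{1.3}$$
The *step function* of numbers or vectors $\xi_1,\dots,\xi_n$ equals $0$ for $t<0$, equals $\xi_i$ on $[t_{i-1},t_i)$, and equals $\xi_n$ for $t\ge2$. For a function $g$ on $\mathbb R$ with values in a normed space, put
$$\Delta_ig=g(t_i)-g(t_{i-1}),\qquad Dg(t,h)=\frac{g(t+h)-g(t)}h,\qquad [g]_s^s=\int_0^1\!\!\int_{\mathbb R}\|Dg(t,h)\|^s\,dt\,dh .$$

The following scalar inequality is our main tool. Reducing to an inequality for single paths is familiar from martingale theory [12], and the integration over an auxiliary parameter follows the real interpolation method.

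**Lemma 1.5.** *There is a continuous real function $H(t)=H(t;\xi_1,\dots,\xi_n)$ on $\mathbb R\times\mathbb R^n$, zero for $t\le0$ and independent of $t$ for $t\ge2$, with the following properties.*

(i) *$\Delta_iH=\Psi_i(\xi_i,\xi_i-\xi_1,\dots,\xi_i-\xi_{i-1})$, where $\Psi_i$ is admissible.*

(ii) *$|H(t)|\le C\max_i|\xi_i|^{p-1}$ and $|H(2)|\le C|\xi_n|^{p-1}$.*

(iii) *If $\xi$ is the step function of $\xi_1,\dots,\xi_n$, then*
$$[\xi]_p^p+[H]_{p'}^{p'}\le C_0\sum_{i=1}^n\xi_i\,\Delta_iH,$$
*where $C_0\ge1$ depends only on $p$.*

*Proof.* For $\sigma>0$, let $w_\sigma$ start at $\xi_0=0$ and pursue $\xi$ with speed $\sigma$ until time $2$. That is, $w_\sigma(0)=\xi_0$ and, on $[t_{i-1},t_i]$,
$$w_\sigma(t)=\operatorname{med}\big(\xi_i,\ w_\sigma(t_{i-1})-\sigma(t-t_{i-1}),\ w_\sigma(t_{i-1})+\sigma(t-t_{i-1})\big).$$
Extend $w_\sigma$ continuously by constants outside $[0,2]$, and set
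$$H(t)=\int_0^\infty w_\sigma(t)\,\sigma^{p-3}\,d\sigma .$$

We have $|w_\sigma|\le\min\{2\sigma,\max_i|\xi_i|\}$. Also $\int_0^\infty\min\{2\sigma,a\}\sigma^{p-3}d\sigma=Ca^{p-1}$, because $1<p<2$. This gives continuity and the first bound in (ii). Since $|w_\sigma(1)|\le\sigma$, the interval $[w_\sigma(1)-\sigma,w_\sigma(1)+\sigma]$ contains $0$. Its point nearest to $\xi_n$ is $w_\sigma(2)$. So $|w_\sigma(2)|\le\min\{2\sigma,|\xi_n|\}$, which gives the second bound.

For (i), allow an arbitrary initial value $\xi_0$ and write $w_\sigma(t_{i-1})=\phi_\sigma(\xi_0,\dots,\xi_{i-1})$. By induction on $i$, the function $\phi_\sigma$ is continuous, odd and nondecreasing. It commutes with the addition of a constant to all variables, and $\phi_{\lambda\sigma}(\lambda\,\cdot)=\lambda\phi_\sigma(\cdot)$ for $\lambda>0$. With $\tau=t_i-t_{i-1}$, it follows that
$$\Delta_iw_\sigma=\operatorname{med}\big(\phi_\sigma(\xi_i-\xi_0,\dots,\xi_i-\xi_{i-1}),\,-\sigma\tau,\ \sigma\tau\big).$$
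Integration against $\sigma^{p-3}d\sigma$ gives a continuous, odd, nondecreasing function of the differences. By the scaling relation it is homogeneous of degree $p-1$.

For (iii), put
$$e(\sigma)=\int_0^3|\xi-w_\sigma|\,dt,\qquad \Gamma=\int_0^\infty e(\sigma)\sigma^{p-2}d\sigma .$$
Almost everywhere on $(0,2)$ we have $w_\sigma'=\sigma\operatorname{sgn}(\xi-w_\sigma)$. Moreover, $|\xi-w_\sigma|$ is nonincreasing on $[1,3]$. Therefore
$$\sum_i\xi_i\Delta_iw_\sigma=\int_0^2\xi w_\sigma'\,dt=\tfrac12w_\sigma(2)^2+\sigma\int_0^2|\xi-w_\sigma|\,dt\ge\tfrac12\sigma e(\sigma).$$
Hence $\Gamma\le2\sum_i\xi_i\Delta_iH$, and it remains to bound both terms in (iii) by $C\Gamma$.

Let $g$ be $\xi$ or some $w_\sigma$, and let $\varrho>0$. Suppose that $|Dg(t,h)|>3\varrho$ with $0<h<1$. Then $-1<t<2$. Since $w_\varrho$ is $\varrho$-Lipschitz, $|g-w_\varrho|$ exceeds $\varrho h$ at $t$ or at $t+h$. The set of such pairs $(t,h)$ therefore has measure
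$$\big|\{|Dg|>3\varrho\}\big|\le\frac2\varrho\int_0^3|g-w_\varrho|\,dt. \tag{1.4}$$
Taking $g=\xi$ and integrating the distribution function gives $[\xi]_p^p\le2p3^p\,\Gamma$.

Taking $g=w_\sigma$ in (1.4), and using $|Dw_\sigma|\le\sigma$, gives
$$[w_\sigma]_2^2\le36\int_0^\sigma\big(e(\varrho)+e(\sigma)\big)\,d\varrho .$$
Consequently,
$$\int_0^\infty[w_\sigma]_2^2\,\sigma^{p-3}d\sigma\le36\Big(1+\frac1{2-p}\Big)\Gamma. \tag{1.5}$$
At a fixed $(t,h)$, define $R\ge0$ by $R^p=\int_0^\infty|Dw_\sigma|^2\sigma^{p-3}d\sigma$. If $R=0$, then $DH=0$. Otherwise, use $|Dw_\sigma|\le\sigma$ for $\sigma<R$ and the Cauchy–Schwarz inequality for $\sigma>R$. This gives
$$|DH|\le\frac{R^{p-1}}{p-1}+R^{p/2}\Big(\frac{R^{p-2}}{2-p}\Big)^{1/2}=CR^{p-1}.$$
So $|DH|^{p'}\le CR^p$, and (1.5) yields $[H]_{p'}^{p'}\le C\Gamma$. □

The next lemma is a form of Young's estimate for Stieltjes integrals [21].

**Lemma 1.6.** *Let $Y$ be the step function of $Y_1,\dots,Y_n\in E$. Let $H:\mathbb R\to E^*$ be continuous, zero on $(-\infty,0]$ and constant on $[2,\infty)$, with $[H]_{p'}<\infty$. Then*
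$$\Big|\sum_i\langle Y_i,\Delta_iH\rangle\Big|\le6\,[Y]_p[H]_{p'} .$$

*Proof.* Put
$$I(h)=\int_{\mathbb R}\langle Y(t),DH(t,h)\rangle\,dt,\qquad a(h)=h\,\|DY(\cdot,h)\|_{L_p(\mathbb R;E)}\|DH(\cdot,h)\|_{L_{p'}(\mathbb R;E^*)} .$$
By continuity of $H$, the sum to be estimated is $I(0+)$. A change of variables gives
$$I(h)-I(2h)=\frac12\int_{\mathbb R}\langle Y(t)-Y(t-h),DH(t,h)\rangle\,dt,$$
so $|I(h)-I(2h)|\le a(h)/2$.

For $h\in[1/2,1]$ and $t<2$, we have $Y(t)=h\sum_{j=1}^4DY(t-jh,h)$. Hence $|I(h)|\le4a(h)$, and so $|I(0+)|\le4\sum_{j\ge0}a(2^{-j}h)$. Integrating against $dh/h$ over $[1/2,1]$ gives
$$|I(0+)|\le\frac4{\log2}\int_0^1\frac{a(h)}h\,dh .$$
Hölder's inequality completes the proof. □

The last lemma shows that truncated solutions can carry prescribed spikes. A spike of norm $a$ costs a constant shift of order only $a^{p'}$.

**Lemma 1.7.** *Let $E=L_p[0,1]$, $f\equiv0$ and $P=Q=0$. Let $b_m=\lambda_m\mathbf 1_{B_m}$, where $\lambda_m\ge1$, $|B_m|\le1/2$ and $\sum_m\|b_m\|^{p'}<\infty$. There are nonexpansive mappings $N_m$ with a common fixed point, and constants $1=s_1\le s_2\le\cdots$, such that*
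$$\bar x_m=s_m+b_m,\qquad s_{m+1}-s_m\le4^{1/(p-1)}\|b_m\|^{p'},\qquad\bar x=\lim_ms_m .$$

*Proof.* Given $s_m\ge1$, put $g_m=s_m+b_m$. We construct $s_{m+1}$ and $N_m$ so that:

(A) $\operatorname{Fix}(N_m)$ contains $g_m$ and every $z\ge s_{m+1}$;

(B) $\langle g_m,\mathfrak J(z-g_m)\rangle\ge0$ for all $z\in\operatorname{Fix}(N_m)$.

If $|B_m|=0$, take $s_{m+1}=s_m$ and $N_mz=\max\{z,s_m\}$.

Otherwise, write $B=B_m$ and $A=[0,1]\setminus B$. Choose $\varepsilon\in(0,\lambda_m)$ with
$$(s_m+\lambda_m)(\lambda_m-\varepsilon)^{p-1}|B|=s_m\varepsilon^{p-1}|A|. \tag{1.6}$$
Then $\varepsilon^{p-1}\le2(1+\lambda_m)\lambda_m^{p-1}|B|\le4\|b_m\|^p$. Put $s_{m+1}=s_m+\varepsilon$ and $v=b_m-\varepsilon$. The function $v$ is negative on $A$ and positive on $B$, and (1.6) says that $\langle g_m,\mathfrak Jv\rangle=0$.

Let $\nu$ be the probability measure with density $|v|^p/\|v\|^p$. Every $z\in E$ has the form $s_{m+1}+vy$ with $y\in L_p(\nu)$. Define $N_mz=s_{m+1}+v\,Ty$, where
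$$Ty(s)=y(s)-\int_B(y(s)-y(t))_+\,d\nu(t)\quad(s\in A),$$
$$Ty(t)=y(t)+\int_A(y(s)-y(t))_+\,d\nu(s)\quad(t\in B).$$
For $h=y-\tilde y$, there is a symmetric measurable function $\vartheta$ with values in $[0,1]$, zero on $A\times A$ and $B\times B$, such that
$$(Ty-T\tilde y)(s)=\int\big[(1-\vartheta(s,t))h(s)+\vartheta(s,t)h(t)\big]\,d\nu(t).$$
Jensen's inequality and the symmetry of $\vartheta$ give $\|Ty-T\tilde y\|_{L_p(\nu)}\le\|h\|_{L_p(\nu)}$. Thus $N_m$ is nonexpansive.

The point $z$ is fixed exactly when there is a real $c$ with $y\le c$ a.e. on $A$ and $y\ge c$ a.e. on $B$. For $z=g_m$ we have $y\equiv1$, and for $z\ge s_{m+1}$ we can take $c=0$. This proves (A). For any fixed point $z$,
$$\langle g_m,\mathfrak J(z-g_m)\rangle=\int_0^1g_m\,\mathfrak J(v)\,\mathfrak J(y-1)\,dt\ge\mathfrak J(c-1)\langle g_m,\mathfrak Jv\rangle=0,$$
which is (B).

For $i<m$ we have $g_m\ge s_{i+1}$. So $g_m\in F_m$ by (A), and $g_m=\bar x_m$ by (B). The constant $\lim_ms_m$ lies in $F$ and is the norm limit of $g_m$. Passing to the limit in (B) for $z\in F$ identifies it with $\bar x$. □

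## 2. Main results

For a positive nonincreasing sequence $\rho_m\to0$, consider the condition
$$\sum_{m=1}^\infty\omega_m<\infty,\qquad\text{where }\ \omega_m=\min\Big\{\rho_m^p,\ \Big(\frac{\rho_m}m\Big)^{p-1}\Big\}. \tag{2.1}$$
Since $\omega_m$ is nonincreasing, (2.1) is equivalent to $\sum_j2^j\omega_{2^j}<\infty$.

**Theorem 2.1.** *Let $E=L_p[0,1]$ with $1<p<2$, and let $f\equiv0$ and $P=Q=0$. Each of the following holds for some sequence of nonexpansive mappings with a common fixed point.*

(a) *$\limsup_m\bar x_m=\infty$ almost everywhere, and $\sum_m\|\bar x_{m+1}-\bar x_m\|^r=\infty$ for every $1\le r<p'$.*

(b) *For a prescribed $n\ge2$, we have $\|f(\bar x)-\bar x\|\le C$ and $\max_{m\le n}|\bar x_m-\bar x|\ge n^{2/p-1}-C$ almost everywhere.*

(c) *For a prescribed positive nonincreasing sequence $\rho_m\to0$ that violates* (2.1), *we have $\|\bar x_m-\bar x\|=O(\rho_m)$ and $\limsup_m\bar x_m=\infty$ almost everywhere.*

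*Proof.* We apply Lemma 1.7 three times.

(a) Let the $B_m$ be consecutive arcs modulo $1$ of length $1/(m+1)$, and let
$$\lambda_m=\max\Big\{1,\ \frac{(m+1)^{2/p-1}}{\log(m+1)}\Big\}.$$
For large $m$, $\|b_m\|=(m+1)^{-1/p'}/\log(m+1)$. This sequence lies in $\ell_{p'}$ but in no $\ell_r$ with $r<p'$. Every point belongs to infinitely many $B_m$, and $\lambda_m\to\infty$, which gives the first assertion. Successive arcs are disjoint, so $\bar x_{m+1}-\bar x_m\ge\lambda_{m+1}$ on $B_{m+1}$. Hence $\|\bar x_{m+1}-\bar x_m\|\ge\|b_{m+1}\|$, which gives the second.

(b) For $m\le n$, take $B_m=[(m-1)/n,m/n)$ and $\lambda_m=n^{2/p-1}$. For $m>n$, take $b_m=0$. Then $\sum_m\|b_m\|^{p'}=1$, so $1\le s_m\le\bar x\le C$. Since $B_1,\dots,B_n$ cover $[0,1)$, the assertion follows.

(c) Multiplying $\rho_m$ by a constant, we may assume $\rho_1\le1/2$. For $j\ge1$, put
$$\tau_j=2^j\omega_{2^j}=\min\big\{2^j\rho_{2^j}^p,\ 2^{j(2-p)}\rho_{2^j}^{p-1}\big\},$$
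so that $\sum_j\tau_j=\infty$. Group the indices $j$ according to the interval $(2^{-l-1},2^{-l}]$ that contains $\rho_{2^j}$. Each group is finite. Let $\Lambda$ be the set of the largest members of the groups. If $j'\in\Lambda$ and $j$ belongs to its group, then $\tau_j\le4\cdot2^{-(2-p)(j'-j)}\tau_{j'}$. Hence $\sum_{j\in\Lambda}\tau_j=\infty$.

Put $a_m=\omega_{2^j}^{1/p}$ if $2^{j-1}<m\le2^j$ with $j\in\Lambda$, and $a_m=0$ otherwise. Then
$$\sum_ma_m^p=\infty,\qquad a_m\le\rho_m,\qquad\sum_{k\ge m}a_k^{p'}\le\sum_{j\in\Lambda,\ 2^j\ge m}\rho_{2^j}\le4\rho_m .$$
Let $\lambda_m^p=1+\sum_{k\le m}a_k^p$, and let the $B_m$ be consecutive arcs of length $a_m^p/\lambda_m^p$. Then $\|b_m\|=a_m$ and $\lambda_m\to\infty$. By the Abel–Dini theorem, $\sum_m|B_m|=\infty$, so $\limsup_m\bar x_m=\infty$ almost everywhere. Finally,
$$\|\bar x_m-\bar x\|\le a_m+C\sum_{k\ge m}a_k^{p'}\le C\rho_m .\qquad\square$$

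We now show that these examples are extremal.

**Theorem 2.2.** *For each $1<p<2$ there is $\kappa_p>0$ with the following property. Let $E=L_p(\mu)$, $P$, $Q$ and $N_1,N_2,\dots$ be as in Section 1, with $F\neq\emptyset$. Let $f$ be a contraction with coefficient $\kappa\le\kappa_p$, and put $d=\|f(\bar x)-\bar x\|$. Then:*

(a) *$\operatorname{Var}_{p'}\{\bar x_m\}\le Cd^{p'}$, and $\bar x_m\to\bar x$ in norm.*

(b) *For all $k,n\ge1$,*
$$\Big\|\max_{k\le m<k+n}|\bar x_m-\bar x|\Big\|^p\le Cn^{2-p}\,d\,\|\bar x_k-\bar x\|^{p-1}.$$
*In particular, $\big\|\max_{m\le n}|\bar x_m-\bar x|\big\|\le Cn^{2/p-1}d$.*

(c) *If $\|\bar x_m-\bar x\|=O(\rho_m)$ for a positive nonincreasing sequence satisfying* (2.1), *then $\bar x_m\to\bar x$ almost everywhere.*

*Proof.* Let $\kappa_p=1/(12C_0)$, with $C_0$ from Lemma 1.5. Taking $z=\bar x$ in (1.1) gives $\|\bar x_m-\bar x\|\le d+\kappa\|\bar x_m-\bar x\|$. Therefore
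$$\|\bar x_m-\bar x\|\le2d. \tag{2.2}$$

Fix indices $m_1>m_2>\dots>m_n$ and times as in (1.3). Let $X$ and $Y$ be the step functions of
$$X_i=\bar x_{m_i}-\bar x,\qquad Y_i=f(\bar x_{m_i})-f(\bar x).$$
All three assertions will follow from the inequality
$$[X]_p^p\le Cd\,\|X_n\|^{p-1}. \tag{2.3}$$

To prove it, apply Lemma 1.5 at each point of the measure space and set $H(t)=H(t;X_1,\dots,X_n)$. By Lemma 1.5(ii) and dominated convergence, $H:\mathbb R\to E^*$ is continuous and $\|H(2)\|\le C\|X_n\|^{p-1}$. Integrating Lemma 1.5(iii) gives
$$[X]_p^p+[H]_{p'}^{p'}\le C_0G,\qquad G:=\sum_i\langle X_i,\Delta_iH\rangle<\infty. \tag{2.4}$$

The points $\bar x,\bar x_{m_1},\dots,\bar x_{m_{i-1}}$ lie in $F_{m_i}$. So (1.1), Lemma 1.4 and Lemma 1.5(i) give
$$\langle f(\bar x_{m_i})-\bar x_{m_i},\Delta_iH\rangle\ge0 .$$
Here $f(\bar x_{m_i})-\bar x_{m_i}=f(\bar x)-\bar x+Y_i-X_i$. We sum over $i$ and use Lemma 1.6, the bound $[Y]_p\le\kappa[X]_p$, and (2.4). This yields
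$$G\le\langle f(\bar x)-\bar x,H(2)\rangle+6\kappa[X]_p[H]_{p'}\le Cd\|X_n\|^{p-1}+6\kappa C_0G .$$
Since $6\kappa C_0\le1/2$, inequality (2.3) follows.

(a) Put $v_0=0$, $v_i=\|X_{i+1}-X_i\|^{p'}$ for $1\le i<n$, and $S=\sum_iv_i$. We may assume $S>0$. Let $\tau_i=v_i/(2S)$, and choose the times so that $t_i-t_{i-1}=\tau_{i-1}+\tau_i$ for $1\le i<n$. They satisfy (1.3).

For $1\le i<n$, consider the pairs $(t,h)$ with
$$t_i-\tau_i<t<t_i<t+h<t_i+\tau_i .$$
These sets are disjoint and have measure $\tau_i^2$. On the $i$th set, $h\le2\tau_i\le1$ and $X(t+h)-X(t)=X_{i+1}-X_i$. Therefore
$$[X]_p^p\ge2^{-p}\sum_iv_i^{p-1}\tau_i^{2-p}=\tfrac14S^{p-1}.$$
By (2.2) and (2.3), $S\le Cd^{p'}$. The indices were arbitrary, so the variation bound holds. It implies that $\{\bar x_m\}$ is a Cauchy sequence. Its limit lies in $F$ and satisfies (1.1) on $F$, so it equals $\bar x$.

(b) Take $m_i=k+n-i$, and $t_i=i/(2n)$ for $i<n$. Let $\xi$ be a scalar step function for these times, and let $\xi_I$ be its mean over an interval $I$. If $I\cup I'$ has diameter at most $l\le1$, Jensen's inequality gives
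$$|\xi_I-\xi_{I'}|^p\le\frac{2l^p}{|I|\,|I'|}[\xi]_p^p. \tag{2.5}$$

Fix $i\le n$, and let $j_0$ be the largest integer with $2^{j_0}\le n$. For $0\le j\le j_0$, let $I_j$ be the interval with right endpoint $i/(2n)$ and length $2^j/(2n)$. Let $I_{j_0+1}=(-1/2,0)$. All these intervals lie in $[-1/2,1/2]$, and $\xi_{I_0}=\xi_i$, while $\xi_{I_{j_0+1}}=0$. By (2.5),
$$|\xi_{I_j}-\xi_{I_{j+1}}|^p\le16\,|I_j|^{p-2}[\xi]_p^p,\qquad0\le j\le j_0 .$$
Taking $p$th roots and summing the geometric series gives $\max_i|\xi_i|^p\le Cn^{2-p}[\xi]_p^p$. Apply this to $X$ at each point and integrate. Then (2.3) and (2.2) give both assertions.

(c) By (b) with $k=n=2^j$, and by bounding a maximum by a sum,
$$\int\max_{2^j\le m<2^{j+1}}|\bar x_m-\bar x|^p\,d\mu=O\Big(\min\big\{2^{j(2-p)}\rho_{2^j}^{p-1},\ 2^j\rho_{2^j}^p\big\}\Big)=O(2^j\omega_{2^j}).$$
These integrals are summable in $j$, so the integrands tend to zero almost everywhere. □

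Taking $\rho_m=m^{-a}$ in parts (c) of the two theorems gives an explicit threshold.

**Corollary 2.1.** *Let $E=L_p[0,1]$ with $1<p<2$, and let $a>0$. The rate $\|\bar x_m-\bar x\|=O(m^{-a})$ forces $\bar x_m\to\bar x$ almost everywhere, for all data with $\kappa\le\kappa_p$, if and only if*
$$a>\begin{cases}\dfrac1p,&1<p\le\dfrac{1+\sqrt5}2,\\[3mm] \dfrac{2-p}{p-1},&\dfrac{1+\sqrt5}2\le p<2.\end{cases}$$

By Theorems 2.1(a) and 2.2(a), the optimal variation exponent is $p'$ on the whole range $0\le\kappa\le\kappa_p$. The next result shows that no exponent works for all $\kappa<1$.

**Theorem 2.3.** *Let $E=L_p[0,1]$ with $1<p<2$, and let $P=Q=0$. Suppose that $r\ge1$ and $\kappa\in(0,1)$ satisfy $\kappa^r+2^{-r}>1$. There are an affine contraction $f$ with coefficient $\kappa$ and linear nonexpansive mappings $N_i$ such that $\sum_m\|\bar x_{m+1}-\bar x_m\|^r=\infty$.*

*Proof.* It suffices to work in $\ell_p$. Indeed, $\ell_p$ is isometric to the range of a conditional expectation on $L_p[0,1]$, and all mappings can be precomposed with this expectation.

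Index the coordinates by the disjoint union of the trees $T_k$, $k\ge1$, where $T_k$ consists of the binary words of length at most $k$. On $T_k$, define
$$f(x)(\emptyset)=\frac1k,\qquad f(x)(v0)=\kappa\,x(v),\qquad f(x)(v1)=0 .$$
This is an affine contraction on $\ell_p$ with coefficient $\kappa$.

Attach one mapping to each word $v$. If $v$ is a leaf, the mapping replaces $x(v)$ by $0$. Otherwise it replaces $x(v)$ and $x(v1)$ by their mean. List the mappings tree by tree. Within a tree, list each $v$ after all words beginning with $v0$ and before all words beginning with $v1$.

After $m$ mappings have been listed, join $v$ to $v1$ for each listed word $v$ that is not a leaf. Then $F_m$ consists of the vectors that are constant on each connected component and vanish on the components containing a listed leaf. On any other component $K$, testing (1.1) with $z=\bar x_m\pm\mathbf 1_K$ shows that $\bar x_m$ equals the mean of $f(\bar x_m)$ over $K$.

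Suppose that the leaf $v=1^{j_0}01^{j_1}0\cdots01^{j_s}$ of $T_k$, $k\ge2$, has place $m+1$ in the list. A proper prefix $w$ of $v$ has been listed exactly when $w1$ is also a prefix of $v$. So the path from the root to $v$ splits into components of sizes $j_0+1,\dots,j_s+1$, none of which contains a listed leaf. Computing along the path gives
$$\bar x_m(v)=\frac{\kappa^s}{k\prod_{i=0}^s(j_i+1)}\ge\frac{\kappa^s2^{-(k-s)}}k,\qquad\text{while}\quad\bar x_{m+1}(v)=0 .$$
Summing over the leaves of $T_k$, we obtain
$$\sum_m\|\bar x_{m+1}-\bar x_m\|^r\ge k^{-r}(\kappa^r+2^{-r})^k .$$
The right side tends to infinity with $k$. □

We close with the application to iterative methods. Fix $f$, $P$ and $Q$. A *convergent method* is any rule that assigns a sequence $\{x_n\}$ to each family $\{N_i\}$ with $F\neq\emptyset$, such that $x_n$ depends only on $N_1,\dots,N_n$ and $\|x_n-\bar x\|\to0$. No limit is placed on the work done in one step.

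**Theorem 2.4.** *Let $E=L_p[0,1]$ with $1<p<2$.*

(a) *Let $f\equiv0$ and $P=Q=0$. For every convergent method there is a family, with $F\ne\emptyset$, for which $\limsup_nx_n=\infty$ almost everywhere and $\operatorname{Var}_r\{x_n\}=\infty$ for all $1\le r<p'$.*

(b) *Let $r$ and $f$ be as in Theorem 2.3, and let $P=Q=0$. For every convergent method there is a family, with $F\ne\emptyset$, for which $\operatorname{Var}_r\{x_n\}=\infty$.*

(c) *If $\kappa\le\kappa_p$, some convergent method has finite $p'$-variation for every family with $F\neq\emptyset$.*

*Proof.* For (c), take $x_n=\bar x_n$ and use Theorem 2.2(a).

For (a) and (b), let $M_1,M_2,\dots$ be the mappings of Theorem 2.1(a) or Theorem 2.3, respectively, and let $g_m$ be their truncated solutions. We choose $0=n_0<n_1<\cdots$ by induction. Given $n_0,\dots,n_{m-1}$, consider the family that has $M_j$ in place $n_{j-1}+1$ for $j\le m$ and the identity elsewhere. Its viscosity solution is $g_m$. So there is $n_m>n_{m-1}$ such that the method, run on this family, satisfies
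$$\|x_{n_m}-g_m\|\le2^{-m}. \tag{2.6}$$

Now put $M_j$ in place $n_{j-1}+1$ for every $j$, and the identity elsewhere. This family has a common fixed point, and it agrees with the $m$th auxiliary family in the first $n_m$ places. Hence (2.6) holds for it for every $m$. It follows that $x_{n_m}-g_m\to0$ almost everywhere. Also, $\sum_m\|x_{n_{m+1}}-x_{n_m}\|^r$ diverges whenever $\sum_m\|g_{m+1}-g_m\|^r$ does. Theorems 2.1(a) and 2.3 complete the proof. □

The iterate $x_n$ of (1.2) depends only on $N_1,\dots,N_{n-1}$. We therefore obtain the following.

**Corollary 2.2.** *Let $E=L_p[0,1]$ with $1<p<2$, and let $f\equiv0$ and $P=Q=0$. Fix any initial point, parameters and perturbations for which* (1.2) *converges in norm to $\bar x$ for every family with a common fixed point. Then, for some such family, its iterates are unbounded almost everywhere and have infinite $r$-variation for every $1\le r<p/(p-1)$.*

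**Remark 2.1.** The upper bounds of Theorem 2.2 concern the truncated solutions, and we do not claim them for the iterates of (1.2). The supremum of the coefficients for which finite $p'$-variation always holds is positive by Theorem 2.2. It is at most $(1-2^{-p'})^{1/p'}$ by Theorem 2.3. We have not determined its value.
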